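# The highest resolvable frequency in nonparametric spectral density estimation from randomly sampled data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately, in relative error, an algebraically decaying spectral density can be estimated from one realization of a Gaussian process observed at $n$ independent uniform locations. The minimax risk is obtained for every dimension, smoothness and frequency, as a function of the bandwidth, and uniformly over fixed-domain and increasing-domain sampling. The bounds match up to constants below the pseudo-Nyquist frequency and up to a subpolynomial factor above it. For spectral decay $|\omega|^{-2\nu-d}$ and locations in the unit cube, the highest frequency that can be estimated consistently is $n^{1/d+1/\kappa+o(1)}$, where $\kappa$ is an explicit piecewise linear function of $\nu$. The information beyond the pseudo-Nyquist scale $n^{1/d}$ is carried by rare clusters of points: tight groups on the line, close pairs in higher dimensions, and nearly collinear triples in the plane when $\nu>5/3$.

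## 1 Introduction

Let $Y$ be a centered stationary Gaussian process on $\mathbb R^d$ with covariance

$$K(z)=\int_{\mathbb R^d}e^{2\pi i\omega\cdot z}S(\omega)\,d\omega .$$

In the Matérn family and many other models, $S$ decays like $|\omega|^{-2\nu-d}$, and this tail governs smoothness and interpolation error [1]. Tail values are far smaller than the peak of $S$, so an estimate of them is useful only if its *relative* error is small. We ask how far into the tail such an estimate can reach when $Y$ is observed at $n$ random locations.

On a grid in the unit cube, aliasing ends the resolvable range at frequencies of order $n^{1/d}$. Irregular designs have no equally simple limit [2]. Shapiro and Silverman [3] showed that Poisson sampling is alias-free, a property that can be lost when a minimum spacing is imposed [4]. Masry [5] constructed a consistent estimator, and spatial versions are studied in [6, 7]. The variance of these estimators contains a white noise floor proportional to $K(0)$, which hides the tail. Wavelet estimators for random sampling times [8] and the minimax rates of [9] concern fixed frequencies. Fixed-domain theory covers periodograms on grids [10] and finite-dimensional features of the tail, such as its exponent [11, 12, 13].

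Our starting point is the work of Geoga and Beckman [14]. They study

$$\hat S(\xi)=\Big|\sum_{j=1}^n e^{-2\pi i\xi\cdot x_j}\alpha_jY(x_j)\Big|^2, \tag{1.1}$$

with weights $\alpha_j$ that form a quadrature rule for a window function up to a maximum controlled frequency $\Omega$. This suppresses much of the noise floor, but it requires $\Omega=O(n^{1/d})$ and leaves an aliasing bias. They describe a tradeoff between that bias and the range of frequencies one attempts to estimate.

We determine which part of this tradeoff is forced by the data. The key observation is that quadrature is needed only on the *lags* $x_j-x_k$, and only on average over the design. It can therefore be carried out on rare clusters of points, where finite differences remove the large low-frequency part of $Y$. This gives estimators that reach polynomially beyond $n^{1/d}$. The harder task is to show that no other configuration of points does better. To our knowledge, neither the resulting risk nor the resulting frequency limit was previously known, even for $d=1$.

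## 2 Resolution limits for spectral density estimation

We state the results here and prove the theorems in Appendix A. We write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$.

### 2.1 Sampling model and window functions

We choose the unit of length so that there is one observation per unit volume. The pseudo-Nyquist frequency is then $1/2$. We assume the following.

- **(H1)** The locations $x_1,\dots,x_n$ are i.i.d. uniform on $[0,T]^d$, where $T^d=n$, and are independent of $Y$.
- **(H2)** $S$ belongs to the class $\mathcal S$ of even functions with $S_0/2\le S\le 2S_0$, where
$$S_0(\omega)=(a^2+|\omega|^2)^{-\nu-d/2},\qquad \nu>0,\qquad 1/T\le a\le1 .$$
- **(H3)** The frequency $\xi$ and bandwidth $W$ satisfy $1/T\le W\le\frac12\max(a,|\xi|)$.

The choice $a=1/T$ is fixed-domain sampling, and $a=1$ is increasing-domain sampling. No smoothness of $S$ is assumed.

Fix a real, even, smooth function $\Phi$ supported in the unit ball, with $\int\Phi=1$. As in [14], the target is a windowed spectrum,

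$$\theta(S)=\int W^{-d}\,\Phi\Big(\frac{\omega-\xi}{W}\Big)S(\omega)\,d\omega=\int u(z)K(z)\,dz,\qquad u(z)=\cos(2\pi\xi\cdot z)\,\hat\Phi(Wz).$$

Its minimax relative risk is

$$\mathcal R(\xi,W)=\inf_{\hat\theta}\sup_{S\in\mathcal S}\frac{\mathbb E(\hat\theta-\theta(S))^2}{S_0(\xi)^2}.$$

The infimum is over all functions of the data $(x_j,Y(x_j))_{j\le n}$, and the expectation includes the locations.

### 2.2 The minimax risk

For integers $m\ge1$ and $j\ge0$, put

$$\kappa_m=m+4(\nu-m)_+,\qquad \mu_j=1+j+2(\nu-j)_+ .$$

Define

$$\kappa=\begin{cases}\min_m\kappa_m,& d=1,\\ d+4(\nu-1)_+,& d\ge3,\ \text{or } d=2 \text{ and } \nu\le5/3,\\ \nu+3,& d=2,\ 5/3\le\nu\le2,\\ 4\nu-3,& d=2,\ \nu\ge2,\end{cases}\qquad \mu=\begin{cases}\min_j\mu_j,&d=1,\\ 2\nu+d,&d\ge2.\end{cases}\tag{2.1}$$

With $\Lambda=\max(1,|\xi|)$, the *effective number of degrees of freedom* is

$$D(\xi,W)=\begin{cases} nW^d\Lambda^{-2\mu},& W\le1,\\ nW^{-\kappa}(W/\Lambda)^{2\mu},& W\ge1,\ d\ge2,\\ n\displaystyle\max_{j_1,j_2\ge0,\ m>j_1+j_2}W^{-\kappa_m}(W/\Lambda)^{\mu_{j_1}+\mu_{j_2}},& W\ge1,\ d=1.\end{cases}\tag{2.2}$$

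**Theorem 1.** *Assume (H1)–(H3). For every $\varepsilon>0$ there are $c,C>0$, depending only on $d,\nu,\Phi,\varepsilon$, such that*

$$c\min\Big\{1,\frac{\Lambda^{-\varepsilon}}{D(\xi,W)}\Big\}\le\mathcal R(\xi,W)\le C\min\Big\{1,\frac{\Lambda^{\varepsilon}}{D(\xi,W)}\Big\}.$$

Up to any fixed multiple of the pseudo-Nyquist frequency, the risk is thus of order $1/(nW^d)$, as it is for a continuously observed path. The holes in a random design do not cost even a logarithmic factor. At higher frequencies the theorem locates the end of the resolvable range.

**Corollary 1.** *Fix $\varepsilon>0$ and let $n\to\infty$.*

1. *If $T|\xi|\to\infty$ and $|\xi|\le n^{1/\kappa-\varepsilon}$, then $\mathcal R(\xi,|\xi|/2)\to0$.*
2. *If $|\xi|\ge n^{1/\kappa+\varepsilon}$, then $\mathcal R(\xi,W)\ge c>0$ for every $W$ allowed by (H3).*

*After rescaling the domain to $[0,1]^d$, the highest resolvable frequency is therefore $n^{1/d+1/\kappa+o(1)}$.*

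*Proof.* We have $D(\xi,|\xi|/2)\asymp n\min(|\xi|^d,|\xi|^{-\kappa})$. Since $2\mu\ge\kappa$, we also have $D(\xi,W)\le n\Lambda^{-\kappa}$ for all $W$. Apply Theorem 1. ∎

The exponent has a simple interpretation. On a cluster of diameter $h=1/|\xi|$, a difference of order $m$ has variance about $h^{2(m\wedge\nu)}$. Frequencies comparable to $|\xi|$ contribute $h^{2\nu}$ of this, so the cluster carries information $h^{4(\nu-m)_+}$. Three kinds of cluster matter.

- On the line there are about $nh^m$ clusters of $m+1$ points.
- In any dimension there are about $nh^d$ pairs.
- In the plane, for $\nu>1$, about $nh^{3+\nu\wedge2}$ triples are close enough to a line to support a second difference.

The best of these gives (2.1).

### 2.3 Weight design on clusters

The upper bound needs only the upper envelope of $S$.

**Theorem 2.** *Under (H1) and (H3), with $S_0$ as in (H2), there is an estimator such that*

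$$\mathbb E(\hat\theta-\theta(S))^2\le C\Lambda^\varepsilon S_0(\xi)^2/D(\xi,W)$$

*for every spectral density $S\le2S_0$. If $\nu$ is not an integer, the factor $\Lambda^\varepsilon$ can be omitted.*

The estimator subtracts a smoothed kriging predictor built from part of the sample. It then sums weighted products of finite differences of the residual over clusters in the rest. The weights have vanishing moments, chosen so that the unwanted lags in each difference cancel exactly on average over the design. For collinear triples we use a telescoping identity across scales instead.

Correcting a pilot estimate by U-statistics of residuals is an idea from [15]. Close pairs in a random design are used for variance estimation in [15, 16], and divided differences at irregular sites are used for smoothness estimation in [11].

### 2.4 Controlling the information in clusters

For the lower bound, we perturb the covariance only at lags of size about $1/W$. Let $\psi$ be real, even, smooth and supported in $\{1\le|z|\le2\}$, and put

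$$\Delta(z)=W^dS_0(\xi)\cos(2\pi\xi\cdot z)\,\psi(Wz). \tag{2.3}$$

Let $\mathbf\Sigma$ be the covariance matrix of the observations under $S_0$, and let $\mathbf\Delta=[\Delta(x_j-x_k)]_{j,k}$.

**Theorem 3.** *Under (H1)–(H3), $|\hat\Delta|\le CS_0$ and*

$$\mathbb E\big\|\mathbf\Sigma^{-1/2}\mathbf\Delta\mathbf\Sigma^{-1/2}\big\|_F^2\le C\Lambda^\varepsilon D(\xi,W).$$

For $d\ge2$, the difficulty is that points near an algebraic curve or surface can support differences of unexpectedly high order. The next theorem controls all such configurations at once. For a finite set $B$ and $x\in B$, let

$$N_x(B)=\min\{\|f\|_{H^{\nu+d/2}}:\ f(x)=1,\ f=0\text{ on }B\setminus\{x\}\}.$$

This is the reciprocal of the leave-one-out kriging standard deviation for a Matérn process.

**Theorem 4.** *Let $d\ge2$, $J\ge1$, $\varepsilon>0$ and $0<\tau<w\le1$. With $B=\{0,t_1,\dots,t_J\}$,*

$$\int N_0(B)^2N_{t_1}(B)^2\,dt_1\cdots dt_J\le C\tau^{-\varepsilon}w^{\kappa-4\nu}.$$

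*The integral is over $\tau$-separated configurations of diameter at most $1/4$ with $w/2\le|t_1|\le3w$, and $C$ depends only on $d,\nu,J,\varepsilon$.*

The proof borrows Hepp's decomposition by scales [17], Blaschke–Potapov products [18], and determinant estimates in the style of Bombieri and Pila [19]. It also uses the squarefree leading term of a product of two adjacent Hankel determinants, a device from commutative algebra [20].

### 2.5 Pointwise estimation

Let $s>0$ and $1/T\le L\le\frac12\max(a,|\xi|)$. Consider those $S\in\mathcal S$ for which $\omega\mapsto(S/S_0)(\xi+L\omega)$ has Hölder $C^s$ norm at most $2$ on the unit ball.

**Corollary 2.** *If $D(\xi,L)\ge1$, let $W_*\in[1/T,L]$ solve $D(\xi,W_*)(W_*/L)^{2s}=1$. The minimax relative risk for $S(\xi)$ over this class lies between $c\Lambda^{-\varepsilon}(W_*/L)^{2s}$ and $C\Lambda^{\varepsilon}(W_*/L)^{2s}$. If $D(\xi,L)\le\Lambda^{-\varepsilon}$, the risk is at least $c$.*

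*Proof.* A solution exists because $D$ is continuous in $W$ and $D(\xi,1/T)\le1$. Choose $\Phi$ with vanishing moments of orders $1,\dots,\lceil s\rceil$. Then $|\theta(S)-S(\xi)|\le C(W/L)^sS_0(\xi)$, and Theorem 2 at $W=W_*$ gives the upper bound.

For the lower bounds, take a nonzero $\psi\ge0$ in (2.3). Then $\hat\Delta(\xi)\ge cS_0(\xi)$, and $\hat\Delta/S_0$ has rescaled Hölder norm $O((L/W)^s)$. Repeat the two-point argument in the proof of Theorem 1, with $W=W_*$ or $W=L$ respectively. ∎

## 3 Examples

### 3.1 Matérn processes on the unit cube

The table gives the exponent $1/d+1/\kappa$ of the highest resolvable frequency.

| | grid | $\nu\le1$ | $\nu=3/2$ | $\nu=2$ | $\nu=5/2$ |
|---|---|---|---|---|---|
| $d=1$ | $1$ | $2$ | $3/2$ | $3/2$ | $4/3$ |
| $d=2$ | $1/2$ | $1$ | $3/4$ | $7/10$ | $9/14$ |
| $d=3$ | $1/3$ | $2/3$ | $8/15$ | $10/21$ | $4/9$ |

For $\nu\le1$, random sampling squares the resolvable range.

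### 3.2 The noise floor

For $W\le1$, the absolute risk $S_0(\xi)^2/D$ is comparable to

$$\frac{(S_0(\xi)+\beta)^2}{nW^d},\qquad \beta=\Lambda^{\mu-2\nu-d}.$$

Masry's variance formula has the same form, with $K(0)\asymp a^{-2\nu}$ in place of $\beta$. Under fixed-domain sampling, that floor is too high by a factor of at least order $n^{2\nu/d}$.

For $d\ge2$ the optimal floor is flat, up to the factors $\Lambda^{\pm\varepsilon}$. On the line it decays polynomially beyond the pseudo-Nyquist frequency exactly when $\nu>1/2$. For example, $\beta=1/\Lambda$ when $\nu=3/2$.

## 4 Discussion

The restriction $\Omega=O(n^{1/d})$ for (1.1) comes from the form of that estimator. Random locations contain enough information to go polynomially further, and Theorem 1 quantifies how much frequency resolution must be given up to do so.

We have not removed the factors $\Lambda^{\pm\varepsilon}$. Our estimators use $\nu$ and $a$, and we have not tuned their constants or tested them numerically. Finally, the gain comes from differences between very close observations. It relies on the noiseless model used here and in [14], and measurement error would change the exponents.

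## Appendix A Proofs

Put $h=1/\Lambda$ and $w=1/W$, so that $2h\le w\le T$. Constants in $\lesssim$ are independent of $n,a,\xi,W$ and $S$. The fixed exponent $M$ may be taken as large as needed, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Note that $D\le\min(n,nW^d)$.

Let $\mathcal B$ be the support of $\hat u$. By (H2) and (H3), $S_0\asymp S_0(\xi)$ on $\mathcal B$, and

$$\frac{S_0(\omega)}{S_0(\omega')}\lesssim(1+T|\omega-\omega'|)^{2\nu+d},\qquad \frac{S_0(\xi)}{S_0(\omega)}\lesssim\Big(1+\frac{|\omega\mp\xi|}W\Big)^{2\nu+d}.\tag{A.1}$$

We use Mecke's formula [21]. For a Poisson process $X$ of intensity $\varrho$, summing over ordered $k$-tuples $\mathbf x$ of distinct points,

$$\mathbb E\sum_{\mathbf x}f(\mathbf x,X)=\varrho^k\int\mathbb Ef(\mathbf x,X\cup\mathbf x)\,d\mathbf x .$$

### Proof of Theorem 1

The upper bound follows from Theorem 2, or from the zero estimator when that is better.

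For the lower bound, take $\psi=\hat\Phi\chi$ in (2.3), with $\chi\ge0$ even, smooth, nonzero and supported in the annulus. Let $S_1=S_0+t\hat\Delta$, where $t=c\min\{1,(\Lambda^\varepsilon D)^{-1/2}\}$. For small $c$, Theorem 3 gives $|S_1-S_0|\le S_0/2$.

The eigenvalues $\lambda_j$ of $t\mathbf\Sigma^{-1/2}\mathbf\Delta\mathbf\Sigma^{-1/2}$ therefore lie in $[-\frac12,\frac12]$. The Kullback–Leibler divergence between the two laws of the data is

$$\tfrac12\,\mathbb E\sum_j\big(\lambda_j-\log(1+\lambda_j)\big)\le\tfrac12\,\mathbb E\sum_j\lambda_j^2\le1 .$$

Le Cam's two-point bound [22] then gives mean squared error at least $c(\theta(S_1)-\theta(S_0))^2$. Finally,

$$\theta(S_1)-\theta(S_0)=tS_0(\xi)\int\cos^2(2\pi\xi\cdot z/W)\,\hat\Phi(z)^2\chi(z)\,dz .$$

Since $\hat\Phi$ is analytic and nonzero, the integral is a positive continuous function of $\xi/W$ with a positive limit at infinity. It is therefore bounded below. ∎

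### Proof of Theorem 2

**Step 1: Poisson sampling.** Draw three independent Poisson numbers of mean $n/6$. Except with probability $e^{-cn}$, we can take disjoint subsamples of these sizes. Clipping the estimator to $[-CS_0(\xi),CS_0(\xi)]$ makes the exceptional event negligible, since $D\le n$.

After adding artificial points outside the cube, we may assume that we have three independent Poisson processes $X_0,X_1,X_2$ of intensity $1/6$ on $\mathbb R^d$. The process $Y$ is observed at their points in the cube. Averaging over this auxiliary randomness can only reduce the risk.

For a function $f$ of $k$ points, let $\mathsf U_rf$ be $6^k$ times its sum over $k$-tuples of distinct points of $X_r$. Its mean is $\int f$.

**Lemma 1.** *Let $f$ be a random function independent of $X_1,X_2$, with*
$$\|f(\mathbf x)\|_2\le b(\mathbf x)\le A(1+\operatorname{diam}\mathbf x)^{-dk}.$$
*Then $\mathbb E|(\mathsf U_1-\int)f|^2\lesssim A\int b$. The same bound holds for $(\mathsf U_1-\int)\otimes(\mathsf U_2-\int)$ applied to a function of two tuples, if $b$ has this decay in the diameter of each.*

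*Proof.* By Mecke's formula, the second moment is a finite linear combination of integrals of $\mathbb Ef(\mathbf x)f(\mathbf x')$ over tuples sharing at least one point. Bound the integrand by $b(\mathbf x)b(\mathbf x')$. Integrating $b(\mathbf x')$ over its at most $k-1$ unshared points gives $O(A)$. For two tuples, do this in each. ∎

**Step 2: The continuously observed path.** Let $\mathcal E(F,F')=\iint u(x-y)F(x)F'(y)\,dx\,dy$ and $\mathcal E(F)=\mathcal E(F,F)$. A *taper* is a function $g(x)=g^0(x/T)$ with a fixed real $g^0\in C_c^\infty((0,1)^d)$. By (A.1), for $\omega,\omega'\in\mathcal B$,

$$\big|\mathbb E\,\widehat{gY}(\omega)\overline{\widehat{gY}(\omega')}\big|\lesssim nS_0(\xi)(1+T|\omega-\omega'|)^{-d-1}.\tag{A.2}$$

Since $\mathcal E(gY)=\int\hat u\,|\widehat{gY}|^2$, the Gaussian fourth moment formula gives $\operatorname{Var}\mathcal E(gY)\lesssim nW^{-d}S_0(\xi)^2$.

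Choose tapers with $\int g_1^0=1$ and $g_2^0=1$ near the support of $g_1^0$. Then

$$\mathbb E\,\mathcal E(g_1Y,g_2Y)/n=\int u(z)\ell(z/T)K(z)\,dz,$$

where $\ell\in C_c^\infty$ equals $1$ near the origin. The Fourier transform of $u(1-\ell(\cdot/T))$ is at most a constant times

$$(WT)^{-M}W^{-d}\sum_\pm(1+|\omega\mp\xi|/W)^{-M}.$$

By (A.1), the bias is $O((WT)^{-d}S_0(\xi))$. By polarization, it therefore suffices to approximate $\mathcal E(gY)$, for one taper $g$, with mean squared error $O(\Lambda^\varepsilon\mathcal V)$, where

$$\mathcal V=n^2S_0(\xi)^2/D .$$

**Step 3: Removing low frequencies.** In the cube, let $Y^\circ$ be the kriging predictor under $S_0$ from the observations at $X_0$. Set $Y^\circ=0$ outside. We claim that $\|Y(x)-Y^\circ(x)\|_4\lesssim1$ in the cube.

Take a subcube of side $r$ containing $x$, divided into a large fixed number of equal cells. With probability $1-O(e^{-cr^d})$, every cell meets $X_0$. In that case Markov's polynomial inequality and duality give coefficients with $\sum|c_j|\le2$ that reproduce, at $x$, all polynomials of degree at most $\lfloor\nu\rfloor$. The kriging variance is then at most a constant times

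$$\int\min(1,r|\omega|)^{2\lfloor\nu\rfloor+2}|\omega|^{-2\nu-d}\,d\omega\lesssim r^{2\nu}.$$

It is always $O(T^{2\nu})$. Summing over dyadic $r\in[1,T]$, and using $S\le2S_0$ and conditional Gaussianity, proves the claim.

Let $\hat\varphi$ be smooth, real, even, supported in $|\omega|\le1/4$, and equal to $1$ near $0$. Put

$$\tilde Y=\varphi*Y^\circ,\qquad F=g\,(Y-\tilde Y).$$

The function $F$ is known at every point of $X_1$ and $X_2$. Write $Y-\tilde Y=(Y-\varphi*Y)+\varphi*(Y-Y^\circ)$. The first term has spectral density $O((1+|\omega|)^{-2\nu-d})$. By the claim and the decay of $\varphi$, every derivative of the second is bounded in $L^4$ on the support of $g$.

For noninteger $\nu$, it follows that $F$ has bounded $C^\nu$ norm as an $L^4$-valued function. For integer $\nu$ this holds with any smaller exponent, which changes the bounds below by an arbitrarily small power of $\Lambda$. We assume from now on that $\nu$ is not an integer.

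If $d=1$ and $|\xi|>1$, and $f$ has spectrum in $\mathcal B$, let $f^{(-k)}$ have Fourier transform $\hat f/(2\pi i\omega)^k$. Integration by parts and (A.2) give

$$|u^{(-k)}(z)|\lesssim h^k(1+|z|/w)^{-M},\qquad\|(u^{(-k)}*gY)(x)\|_4^2\lesssim h^{2k}W^{-d}S_0(\xi).\tag{A.3}$$

For $k=0$ these hold for all $d$ and $\xi$. Below, $\tau_1,\tau_2,\dots$ are independent variables with a fixed smooth density supported in $[0,\frac12]$.

**Step 4: The case $W\le1$.** If $d\ge2$ or $|\xi|\le1$, put $j=0$. Otherwise let $j$ minimize $\mu_j$. For $j=0$ define $\mathcal Lf(x)=f(x)F(x)$.

For $j\ge1$, let $p(x;t)$ be the joint density of the points $t_l=x+h(l+\tau_l)$, $1\le l\le j$. Let $P_t$ be the polynomial of degree less than $j$ interpolating $F$ at these points, and define

$$\mathcal Lf(x,t)=\partial_x^j\big[f^{(-j)}(x)\,p(x;t)\big]\,\big(F(x)-P_t(x)\big).$$

The term with $P_t$ vanishes on integration in $x$. Integrating the other term in $t$ shows that $\int\mathcal Lf=\int fF$. Hence, for $r=1,2$,

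$$Z_r(f):=\int fg\tilde Y+\mathsf U_r\mathcal Lf=\int fgY+e_r(f),\qquad e_r=\Big(\mathsf U_r-\int\Big)\mathcal L .$$

Our estimator applies $Z_1$ in $x$ and $Z_2$ in $y$ to $u(x-y)$. Its error is

$$e_1(u*gY)+e_2(u*gY)+(e_1\otimes e_2)\big(u(x-y)\big).$$

The relevant tuples fill a set of volume $O(nh^j)$. On this set $\|F(x)-P_t(x)\|_4\lesssim h^{j\wedge\nu}$ and $|\partial_x^kp|\lesssim h^{-j-k}$. With $\beta=h^{2(j\wedge\nu)-j}$, Lemma 1 and (A.3) bound the mean squared error by a constant times

$$nW^{-d}\big(\beta S_0(\xi)+\beta^2\big).$$

Since $\beta\lesssim S_0(\xi)\Lambda^\mu$, this is $O(\mathcal V)$.

In the remaining steps $W>1$, so $|\omega|\ge\Lambda/2>1$ on $\mathcal B$. As $\tilde Y$ has spectrum in $|\omega|\le1/4$, we have $\|\widehat{g\tilde Y}(\omega)\|_4\lesssim(T\Lambda)^{-M}$ on $\mathcal B$. Thus $\mathcal E(gY)-\mathcal E(F)$ is negligible, and we estimate $\mathcal E(F)$.

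**Step 5: The case $W>1$, $d\ge2$.** Here $\mathcal V\asymp nw^{4\nu+2d-\kappa}$. Let $\gamma(z)=\int(F(x+z)-F(x))^2dx$. Since $\int u=0$, we have $\mathcal E(F)=-\frac12\int u\gamma$.

Say that $v$ has *type* $(A,r)$ if $|v(z)|\le A(1+|z|/r)^{-M}$. The function $u$ has type $(C,w)$. For $r\lesssim1$, applying $\mathsf U_1$ to $v(y-x)(F(y)-F(x))^2$ estimates $\int v\gamma$. By Lemma 1, the mean squared error is

$$O\big(nA^2r^{d+4(\nu\wedge1)}\big).\tag{A.4}$$

This proves the theorem unless $d=2$ and $\nu>5/3$.

In that case put $\bar\nu=\nu\wedge2$, so that $\mathcal V\asymp nw^{3\bar\nu+1}$. Let $v$ have type $(A,r)$ with $r\le1$, and let $L$ be a large constant. Write $z^\perp$ for $z$ rotated by a right angle. For $s\in[L,2L]$ and $\eta\in[0,r^{\bar\nu-1}]$, put

$$t=sz+\eta z^\perp,\qquad G=F(x+t)-sF(x+z)+(s-1)F(x).$$

Taylor's formula gives $\|G\|_4\lesssim|z|(|z|^{\bar\nu-1}+r^{\bar\nu-1})$. Expanding $G^2$ gives

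$$\gamma(z)=\frac{\int G^2dx}{s(s-1)}+\frac{\gamma(sz+\eta z^\perp)}{s}-\frac{\gamma((s-1)z+\eta z^\perp)}{s-1}.$$

Multiply by $v(z)$, integrate in $z$, and average uniformly over $s$ and $\eta$. The first term becomes the integral, over triples $(x,x+z,x+t)$, of

$$\frac{v(z)\,G^2}{s(s-1)L\,r^{\bar\nu-1}|z|^2}.$$

The $L^2$ norm of this kernel is $O(Ar^{\bar\nu-1}(1+|z|/r)^{2-M})$, and the integral of that norm is $O(nAr^{2\bar\nu+2})$. Applying $\mathsf U_1$ to the kernel thus has mean squared error $O(nA^2r^{3\bar\nu+1})$.

The other two terms telescope to

$$\frac1L\Big(\int_{2L-1}^{2L}-\int_{L-1}^{L}\Big)\gamma(sz+\eta z^\perp)\,\frac{ds}{s}.$$

The map $z\mapsto sz+\eta z^\perp$ is a similarity with ratio between $L/2$ and $3L$. These terms therefore contribute $\int v'\gamma$ for some $v'$ of type $(16L^{-4}A,\,3Lr)$.

Start from $v=u$ and iterate until $r>1$, and then use (A.4). Since $3\bar\nu+1\le7$, for large $L$ each iteration divides $A^2r^{3\bar\nu+1}$ by at least $4$. Summing the $L^2$ errors gives mean squared error $O(nw^{3\bar\nu+1})$.

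**Step 6: The case $W>1$, $d=1$.** Let $(j_1,j_2,m)$ attain the maximum in (2.2). By convexity of $j\mapsto\mu_j$, we may take $j_1\le j_2\le j_1+1$. If $j_2=j_1+1>\nu$, the maximal term is the geometric mean of the terms for $(j_1,j_1,m-1)$ and $(j_2,j_2,m+1)$, which are then maximal too. So we may assume that $j_2<\nu$ or $j_1=j_2$.

Put $j=j_1+j_2$ and $\sigma=j_1\wedge\nu+j_2\wedge\nu$. Then $\sigma=j-2(j_2-\nu)_+$, and

$$\mathcal V\asymp nw^{2-m+4(m\wedge\nu)}(h/w)^{2\sigma-j}.$$

Given $x$ and $y$, set

$$\rho=\sqrt{(x-y)^2+h^2},\qquad R=\sqrt{(x-y)^2+w^2},\qquad x_\pm=\tfrac12(x+y\pm\rho).$$

Let $p(x,y;t)$ be the joint density of the following $m-1$ points, each with its own independent $\tau$:

- $x_--h(l+\tau)$ for $1\le l\le j_1$;
- $x_++h(l+\tau)$ for $1\le l\le j_2$;
- $x_++R(l+\tau)$ for $j_2<l<m-j_1$.

Let $\pi_t(x)=\prod_l(x-t_l)$, and write $F[\,\cdot\,]$ for divided differences. Define

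$$U=(-1)^m\partial_x^m\partial_y^m\big[u^{(-2m)}(x-y)\,p(x,y;t)\big],\qquad q=-\tfrac12\pi_t(x)\pi_t(y)\big(F[x,t]-F[y,t]\big)^2 .$$

We have $F[x,t]=(F(x)-P_t(x))/\pi_t(x)$, where $P_t$ interpolates $F$ at $t$. Hence $q-F(x)F(y)$ is a sum of terms, each a polynomial of degree less than $m$ in $x$ or in $y$. These integrate to zero against $U$. Since $\int U\,dt=u(x-y)$, we get $\int Uq=\mathcal E(F)$. Our estimator is $\mathsf U_1(Uq)$.

To bound $q$, let $\delta_k$ be the smallest diameter of $k+1$ of the nodes $x,y,t$. The recursion for divided differences gives

$$\|F[x,y,t]\|_4\lesssim\prod_{k=1}^m\delta_k^{-\min(1,(k-\nu)_+)}.$$

Here $\delta_k\gtrsim h$ for $k\le j_2$, $\delta_k\gtrsim\rho$ for $j_2<k\le j+1$, and $\delta_k\gtrsim R$ for larger $k$. The only exception is $\delta_1\asymp|x-y|$ when $|x-y|<h$. It is absorbed by the factor $x-y$ in $F[x,t]-F[y,t]=(x-y)F[x,y,t]$.

Also $|\pi_t(x)\pi_t(y)|\lesssim h^j\rho^jR^{2(m-1-j)}$. With $\sigma'=2((j+1)\wedge\nu)\ge\sigma$, it follows that

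$$\|q\|_2\lesssim h^\sigma\rho^{\sigma'-\sigma}R^{2(m\wedge\nu)-\sigma'}\le h^\sigma R^{2(m\wedge\nu)-\sigma}.$$

By (A.3), $|U|\lesssim h^{-j}R^{j+1-m}(R/w)^{-M}$, and the support of $U$ in $t$ has volume at most $h^jR^{m-1-j}$. Lemma 1 therefore applies with

$$A\lesssim (h/w)^{\sigma-j}w^{2(m\wedge\nu)+1-m},\qquad\int b\lesssim n(h/w)^\sigma w^{2(m\wedge\nu)+1}.$$

The product is $O(\mathcal V)$. ∎

### Proof of Theorem 3

By (A.1),

$$|\hat\Delta(\omega)|\lesssim S_0(\omega)\sum_\pm(1+|\omega\mp\xi|/W)^{-M},\tag{A.5}$$

which gives the first assertion.

Let $\mathcal H$ have squared norm $\int|\hat f|^2/S_0$. This is at most $\|f\|^2_{H^{\nu+d/2}}$, because $a\le1$. The map $f\mapsto\mathbf\Sigma^{-1/2}(f(x_j))_j$ is a contraction on $\mathcal H$. So the Frobenius norm in the theorem is at most the $\mathcal H\otimes\mathcal H$ norm of any function that agrees with $\Delta(x-y)$ on pairs of design points.

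If $\Lambda$ is bounded, use $g(x)\Delta(x-y)$, with $g$ a smooth cutoff at scale $T$ equal to $1$ on the cube. By (A.1) and (A.5), its squared norm is $O(n\int|\hat\Delta/S_0|^2)=O(nW^d)=O(D)$. Assume from now on that $\Lambda$ is large.

**Step 1: Localization.** A Poisson process $X$ of intensity $2$ has at least $n$ points in the cube with probability at least $1/2$. At the cost of a factor $2$, it therefore suffices to interpolate on $X$.

Take a smooth partition of unity at scale $h$, whose supports $Q$ have diameter at most $h/4$ and bounded overlap. A *bump on $Q$* is a function supported in $Q$ with $|\partial^\alpha f|\le h^{-|\alpha|}$ for $|\alpha|\le M$. Let $p_Q$ be the least number with the following property: every bump on $Q$ agrees on $X$ with a function that is supported within distance $2$ of $Q$ and has squared $H^{\nu+d/2}$ norm at most $p_Q$. Then $p_Q\lesssim h^{-2\nu}$, and $p_Q=0$ if $X\cap Q$ is empty.

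Put $\delta=W^dS_0(\xi)$. By Fourier series, the piece of $\Delta(x-y)$ on $Q\times Q'$ is a linear combination of products of bumps, with coefficients of total size $O(\delta)$. It therefore has an interpolant of squared norm $O(\delta^2p_Qp_{Q'})$.

Group these interpolants by pairs of unit cubes. Functions $f_k$ supported within a fixed distance of distinct unit cubes satisfy $\|\sum f_k\|^2\lesssim\sum\|f_k\|^2$ in the Sobolev norm, and this inequality tensorizes. Applying Cauchy–Schwarz within each group, we bound the expectation in the theorem by a constant times

$$\delta^2\,\mathbb E\sum_{Q,Q'}n_Qn_{Q'}\,p_Qp_{Q'}.\tag{A.6}$$

Here $n_Q$ counts the points of $X$ within a fixed distance of $Q$. The sum has $O(nw^dh^{-2d})$ terms, and in each term $w/2\le|x-y|\le3w$ on $Q\times Q'$.

Put $\rho=h^\varepsilon$ and $\tau=h^{J_0}$, where $J_0$ is a large constant depending on $\varepsilon$. Call a pair $(Q,Q')$ *good* if

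- $n_Q,n_{Q'}\le h^{-\varepsilon}$, and
- the points within $100\rho$ of $Q\cup Q'$ number at most $J_0$ and are $\tau$-separated.

Poisson tail bounds give $\mathbb E[n_Qn_{Q'}1_{\rm bad}]\lesssim h^{4\nu+2d}$ for large $J_0$. Bad pairs thus contribute $O(\delta^2nw^d)=O(D)$ to (A.6).

It remains to prove, with $C$ independent of $\varepsilon$, that

$$\frac1n\sum_{Q,Q'}\mathbb E[p_Qp_{Q'}1_{\rm good}]\lesssim h^{-C\varepsilon}\times\begin{cases}w^dh^{2\mu-4\nu-2d},&w\ge1,\\ w^{\kappa-4\nu},&w\le1,\ d\ge2,\\ \max\, w^{\kappa_m-4\nu}(h/w)^{\mu_{j_1}+\mu_{j_2}-4\nu-2},&w\le1,\ d=1.\end{cases}\tag{A.7}$$

The maximum is as in (2.2), and in each case the last factor is comparable to $D/(n\delta^2)$.

**Step 2: The case $d=1$.** Let $f$ be a bump on $Q$, let $x\in X\cap Q$, and put $m_0=\lceil\nu\rceil$. Let $t_l$ be the $l$-th nearest neighbor of $x$, and let $r_l$ be $|t_l-x|$ clipped to $[h,1]$.

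Nodes farther than $h$ from $x$ lie well outside $Q$, so we can divide $f$ by the corresponding linear factors. This shows that $|f[x,t_1,\dots,t_k]|\lesssim(r_1\cdots r_k)^{-1}$.

If $r_{m_0}=h$, keep $f$ itself. Otherwise, interpolate $f$ by a polynomial at the points of $X$ at distance less than $r_{m_0}$ from $x$. Multiply by a smooth cutoff that equals $1$ up to distance $r_{m_0}/2$ and vanishes from distance $r_{m_0}$ on. The result agrees with $f$ on $X$. In both cases the norm is $O\big(r_{m_0}^{-\nu}\prod_{l<m_0}(r_{m_0}/r_l)\big)$. Hence

$$p_Q\lesssim\Pi(x):=\exp\Big(2\int_h^1\big(n_x(r)\wedge\nu\big)\frac{dr}r\Big),$$

where $n_x(r)$ counts the other points within distance $r$ of $x$.

By Mecke's formula, the left side of (A.7) is $O(w\sup_{x,y}\mathbb E\,\Pi(x)\Pi(y))$, with $x$ and $y$ added to $X$ and $w/2\le|x-y|\le3w$. The product is determined by at most $2m_0$ further points within distance $1$ of $\{x,y\}$. Apply Mecke's formula to these points, and split their distances to $\{x,y\}$ into the range $[0,h]$ and dyadic ranges above it.

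Let $k(r)$ count those within distance $r$ of $\{x,y\}$. A class of configurations has volume $O(\exp(-\int_h^1k(r)\,dr/r))$. Up to a power of $\log\Lambda$, the expectation is therefore at most the supremum over configurations of

$$\exp\Big(-\int_h^1\big[k(r)-2(n_x(r)\wedge\nu)-2(n_y(r)\wedge\nu)\big]\frac{dr}r\Big).$$

For $r<w/4$ we have $k=n_x+n_y$, and the bracket equals $\mu_{n_x}+\mu_{n_y}-4\nu-2$. For $r\ge w/4$ it is at least $\kappa_m-4\nu-1$, with $m=k(r)+1$. Every $m$ in the second range exceeds every value of $n_x+n_y$ in the first. Replacing the bracket by its minimum on each range proves (A.7).

**Step 3: The case $d\ge2$.** Let $X_x$ be the set of points of $X$ within distance $\rho$ of $x$. Multiply the extremal function for $N_x(X_x)$ by a cutoff at scale $\rho$. For good pairs this gives

$$p_Q\lesssim h^{-C\varepsilon}\sum_{x\in X\cap Q}N_x(X_x)^2 .$$

Suppose that $w\ge10\rho$. The balls around $x\in Q$ and $y\in Q'$ are then disjoint, so their contents are independent. A product of affine functions shows that $N_x(X_x)\lesssim\prod_{t\in X_x\setminus\{x\}}|t-x|^{-1}$. Since $\int_{\tau\le|t|\le1}|t|^{-2}dt\lesssim\log\Lambda$, Mecke's formula bounds the left side of (A.7) by $O(h^{-C\varepsilon}w^d)$. This suffices because $\kappa-4\nu\le d$.

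Suppose that $w<10\rho$. Enlarge both $X_x$ and $X_y$ to the set of points within $31\rho$ of $x$, which can only increase $N_x$ and $N_y$. Mecke's formula and Theorem 4, with $\varepsilon/J_0$ in place of $\varepsilon$, give (A.7). ∎

### Proof of Theorem 4

**Step 1: Decomposition by scales.** We integrate over configurations modulo translation, and call the two marked points $x$ and $y$.

There is a finite set of directions, depending only on $J$ and $d$, such that for every configuration, projection on one of them preserves all distances up to a constant factor. Fix that direction, and use orthonormal coordinates $(s,\eta,\dots)$ with $s$ along it. Also fix the order of the points along $s$, and the dyadic sizes $\bar g_l\le g_l<2\bar g_l$ of the $J$ gaps in $s$. The transverse increments are then $O(\bar g_l)$. We call such a set of configurations a *box*. There are $O(\log^J(2/\tau))$ boxes, so it suffices to treat one.

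For $0<r\le1$, join consecutive points whenever $\bar g_l\le r$. The components are the *$r$-clusters*. For a function $\lambda$ on clusters that vanishes on singletons, put

$$\langle\lambda\rangle=\exp\Big(-\int_0^1\sum_{r\text{-clusters }\Gamma}\lambda(\Gamma)\,\frac{dr}r\Big).$$

Let $r_k$ be the distance from $x$ to its $k$-th nearest neighbor, with $r_k=1$ for $k>J$. For $A\subset B$, let $V(A)$ be the product of $|s_t-s_{t'}|$ over pairs in $A$. The box has volume $O(\langle d(|\Gamma|-1)\rangle)$, and on it

$$|x-y|\asymp\langle1_{x,y\in\Gamma}\rangle,\qquad r_k\asymp\langle1_{x\in\Gamma,\,|\Gamma|>k}\rangle,\qquad V(A)\asymp\Big\langle\tbinom{|\Gamma\cap A|}2\Big\rangle .$$

If the coordinate $\eta_x$ is omitted, the remaining coordinates fill a volume $O(\langle d(|\Gamma|-1)\rangle/r_1)$.

We will prove that

$$\int_{\rm box}N_x^4\lesssim\tau^{-\varepsilon}\langle\lambda_x\rangle,\qquad\lambda_x(\Gamma)=\begin{cases}-\alpha_k,&x\in\Gamma,\\ \alpha_k',&x\notin\Gamma,\end{cases}\qquad k=|\Gamma|\ge2,\tag{A.8}$$

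with the following exponents.

| Case | $\alpha_k$ | $\alpha_k'$ |
|---|---|---|
| (a) $\nu\le1$ | $4\nu-d(k-1)$ | $d(k-1)$ |
| (b) $d=2$, $1<\nu<2$ | $\alpha_2=2$, $\alpha_3=3\nu-3$, then $4\nu-2(k-1)$ | $2(k-1)$ |
| (c) $d\ge3$, $\nu>1$ | $1+(3-d)(k-1)$ | $d(k-1)$ |
| (d) $d=2$, $\nu\ge2$ | $\min(k,3)$ | $k-1+\lfloor k/2\rfloor$ |

In every case $\alpha_k'\ge\max(\alpha_k,0)$ and $\alpha_k\le4\nu-\kappa$. Hence $\frac12(\lambda_x+\lambda_y)\ge(\kappa-4\nu)1_{x,y\in\Gamma}$. The theorem then follows from (A.8) for $x$ and for $y$, by Cauchy–Schwarz.

**Step 2: Cases (a) and (b).** A bump of radius $r_1$ gives $N_x\lesssim r_1^{-\nu}$, which proves (a).

For (b), take an affine function that equals $1$ at $x$ and vanishes at its nearest neighbor, and cut it off at scale $r_2$. This gives $N_x\lesssim r_2^{1-\nu}/r_1$, which suffices if $J=1$.

If $J\ge2$, take also an affine function vanishing on the line through the two points nearest to $x$ in the coordinate $s$, and cut it off at scale $cr_3$. This gives $N_x\lesssim r_3^{1-\nu}/|\eta_x-\eta_*|$, where $\eta_*$ does not depend on $\eta_x$. Combining the bounds,

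$$N_x^4\lesssim\min\Big\{\tau^{-4\nu},\ \frac{r_1^{-3}r_2^{3-3\nu}r_3^{1-\nu}}{|\eta_x-\eta_*|}\Big\}.$$

Integration in $\eta_x$ costs a logarithm. Integration in the remaining coordinates gives $\langle2(|\Gamma|-1)\rangle\,r_1^{-4}r_2^{3-3\nu}r_3^{1-\nu}$, which is (b).

**Step 3: An exact integration in $\eta_x$.** Let $A=B\setminus\{x\}$. Let $z$ be the neighbor of $x$ across the smaller adjacent $\bar g_l$, so that every cluster containing $x$ and another point contains $z$. Translate so that $s_x=0$ and $\eta_z=0$.

Consider pairs $(f_0,f_1)$ of real power series, normed by the $\ell^2$ norm of their coefficients. Let $\mathcal M$ be the subspace for which $f_0(s)+\eta f_1(s)$ vanishes on $A$.

A single constraint $v\cdot(f_0,f_1)(s_t)=0$, with $v\neq0$, defines the range of multiplication by

$$I-\Pi+\frac{s-s_t}{1-s_ts}\,\Pi,$$

where $\Pi$ is the orthogonal projection on $v$. This multiplication is an isometry, and the matrix is invertible for $s\ne s_t$. Imposing the constraints one at a time shows that $\mathcal M$ is the range of isometric multiplication by a $2\times2$ matrix function $\Theta$, with

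$$|\det\Theta(0)|=\prod_{t\in A}|s_t| .$$

Let $\Theta_0$ and $\Theta_1$ be the rows of $\Theta(0)$. They do not depend on $\eta_x$. On the unit ball of $\mathcal M$, the maximum of $f_0(0)+\eta_xf_1(0)$ is $|\Theta_0+\eta_x\Theta_1|$, and the maximum of $f_1(0)$ is $q:=|\Theta_1|\le1$.

Multiplying $f_0(s)+\eta f_1(s)$ by a fixed cutoff of radius $1/2$ around $x$ gives a function of bounded Sobolev norm. Hence $N_x\lesssim|\Theta_0+\eta_x\Theta_1|^{-1}$, and

$$\int N_x^4\,d\eta_x\lesssim\int_{\mathbb R}\frac{d\eta}{|\Theta_0+\eta\Theta_1|^4}=\frac\pi2\,q^2\prod_{t\in A}|s_t|^{-3}.\tag{A.9}$$

Using $q\le1$ and integrating the remaining coordinates proves (c).

**Step 4: Case (d).** If $J=1$, (A.9) and $q\le1$ suffice. Let $J\ge2$ and $A'=A\setminus\{z\}$. We bound $q$ by Cramer's rule, once on $A$ and once on $A'$.

*The denominators.* Regard $\eta$ as a function of $s$ on $A$, and define the divided differences $m_l=((s-s_z)^l\eta)[A]$. Since $\eta_z=0$,

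$$m_l=\sum_{t\in A'}\frac{(s_t-s_z)^l\,\eta_t}{\prod_{t'\in A\setminus\{t\}}(s_t-s_{t'})}.$$

Vandermonde's determinant then gives $\prod_{t\in A'}d\eta_t=V(A)\,dm_0\cdots dm_{J-2}$. Put

$$H=\det(m_{k+l})_{0\le k,l<\lfloor J/2\rfloor},\qquad H'=\det(m_{k+l+1})_{0\le k,l<\lfloor(J-1)/2\rfloor}.$$

Evaluate on $A$ the $J$ functions $(s-s_z)^l$, $l<\lceil J/2\rceil$, and $(s-s_z)^l\eta$, $l<\lfloor J/2\rfloor$. The resulting determinant is $\pm V(A)H$.

To see this, replace the evaluations by the functionals $f\mapsto((s-s_z)^kf)[A]$, $0\le k<J$. This transformation has determinant $\pm1/V(A)$. It makes the matrix block triangular, because $(s-s_z)^l[A]$ is $0$ for $l<J-1$ and $1$ for $l=J-1$. The two blocks have determinants $\pm1$ and $H$.

Since $((s-s_z)^l\eta)[A']=m_{l+1}$, the same construction on $A'$ gives $\pm V(A')H'$.

*The numerators.* Let $f=f_0+\eta f_1$ attain $q$. Replace $f_0$ and $f_1$ by their interpolating polynomials at $0$ and the $s_t$, which have bounded coefficients. Border each of the two determinants with the column $f$ and the row given by $\partial_\eta$ at $x$. Because $f$ vanishes on $A$, this multiplies each determinant by $\pm q$.

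Expanding $f$ in monomials, we bound $qV(A)|H|$ by a constant times a finite sum of determinants. Their columns are fixed polynomials, affine in $\eta$, and they have one row for each point of $B$. The same holds for $qV(A')|H'|$, with one row for each point of $B\setminus\{z\}$.

Each such determinant is $O(\langle\lambda\rangle)$, where a cluster $\Gamma$ carrying $k$ rows has

$$\lambda(\Gamma)=\big(\lfloor k^2/4\rfloor-1_{x\in\Gamma}\big)_+ .$$

Indeed, the determinant is a polynomial in the gaps $g_l$, with coefficients that are polynomials in the bounded slopes between consecutive points. Fix $r$, and multiply all gaps with $\bar g_l\le r$ by a factor $\zeta\to0$. Around each $r$-cluster, expand the columns in local monomials that are affine in $\eta$. Their degrees are $0,1,1,2,2,\dots$, and the smallest $k$ degrees sum to $\lfloor k^2/4\rfloor$. The derivative row loses at most one degree. Laplace expansion shows that the determinant is $O(\zeta^{\sum_\Gamma\lambda(\Gamma)})$.

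Every monomial $\prod g_l^{n_l}$ that occurs must therefore satisfy $\sum_{\bar g_l\le r}n_l\ge\sum_\Gamma\lambda(\Gamma)$. Integrating this against $dr/r$ gives $\prod\bar g_l^{n_l}\le\langle\lambda\rangle$, as claimed.

*The integral.* Write $\lambda$ and $\lambda'$ for the exponents of the two determinants. We have shown that

$$q^2\lesssim\min\Big\{1,\frac Z{|HH'|}\Big\}\le\Big(\frac Z{|HH'|}\Big)^{1-\varepsilon},\qquad Z=\frac{\langle\lambda+\lambda'\rangle}{V(A)V(A')}\gtrsim\tau^{C}.$$

The variables satisfy $|m_l|\le R$ for some $R\lesssim\tau^{-J}$. The variable $m_0$ does not occur in $H'$. It occurs linearly in $H$, with coefficient $H''=\det(m_{k+l+2})_{0\le k,l<\lfloor J/2\rfloor-1}$. Thus

$$\int_{-R}^R|HH'|^{\varepsilon-1}\,dm_0\lesssim R^\varepsilon|H'H''|^{\varepsilon-1}.$$

The pair $(H',H'')$ has the same form as $(H,H')$, with $J-1$ in place of $J$ and the indices shifted by one. Iterating, we obtain

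$$\int q^2\prod_{t\in A'}d\eta_t\lesssim\tau^{-C\varepsilon}ZV(A)=\tau^{-C\varepsilon}\frac{\langle\lambda+\lambda'\rangle}{V(A')}.$$

We now read off the exponent that a cluster of size $k\ge2$ contributes to the last quotient, using $\lfloor k^2/4\rfloor+\lfloor(k-1)^2/4\rfloor=\binom k2$.

- If it contains neither $x$ nor $z$, the exponent is $2\lfloor k^2/4\rfloor-\binom k2=\lfloor k/2\rfloor$.
- If it contains $z$ but not $x$, the exponent is $\binom k2-\binom{k-1}2=k-1\ge\lfloor k/2\rfloor$.
- If it contains $x$, and hence $z$, the exponent is $0$ for $k=2$, and $\binom k2-2-\binom{k-2}2=2k-5$ for $k\ge3$.

Integration over the gaps adds $k-1$ in each case. The factor $\prod|s_t|^{-3}$ in (A.9) subtracts $3(k-1)$ in the last case. For clusters without $x$, the total is at least $k-1+\lfloor k/2\rfloor$. For clusters containing $x$, it is $-2$ when $k=2$ and $-3$ when $k\ge3$. After renaming $\varepsilon$, this is (A.8) in case (d). ∎
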